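# The Price of Slack in the XOR Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-XOR code maps a message $F$ of $N$ signs to its $k$-th tensor power. Any word that has correlation $\rho^k$ with the encoding of $F$ determines a short list containing a message of correlation $\rho-\varepsilon$ with $F$. For correlation $\rho+\varepsilon$, the list may have to be exponentially long in $N$. We ask how the list size behaves as the slack $\varepsilon$ vanishes.

We show that it diverges, and that its logarithm is $k/\rho\varepsilon$ up to a factor of $O(\ln(\rho/\varepsilon))$ in either direction. This is the square root of the exponent obtained by Bogdanov, Sabin, and Vasudevan (SODA 2019). The case $\varepsilon=\Theta(\rho)$ settles their main coding-theoretic question. With no slack, the list size is a stretched exponential in $N$, and its maximum over $\rho\le 1/2$ is $\exp\widetilde\Theta(\sqrt{kN})$.

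We also give a local decoder that attains the optimal exponent for every fixed $k$, up to logarithmic factors. For $k=2$ it yields an XOR lemma whose loss in circuit size is nearly linear in the inverse slack. The loss in Levin's lemma is quadratic.

## 1 Introduction

Let $\Sigma$ be a set of size $N$. The $k$-XOR encoding of a message $F\colon\Sigma\to\{-1,1\}$ is
$$F^{\otimes k}(x_1,\dots,x_k)=F(x_1)\cdots F(x_k).$$
We write $\langle A,B\rangle=\mathrm E[AB]$ for correlation under the uniform distribution. A predictor that has correlation $\rho$ with $F$ gives one that has correlation $\rho^k$ with $F^{\otimes k}$. Levin's form of the XOR lemma [Lev87, GNW11] is an almost exact converse. From any $G$ with $\langle G,F^{\otimes k}\rangle\ge\rho^k$, and some advice about $F$, it builds a predictor of correlation $\rho-\varepsilon$. The amount of advice that is needed is measured by a list size.

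**Definition 1.** For $G\colon\Sigma^k\to\{-1,1\}$, let $\mathcal C(G)$ be the set of messages $F$ with $\langle G,F^{\otimes k}\rangle\ge\rho^k$. The *list size* $\ell_k(N,\rho,\varepsilon)$ is the least $\ell$ such that for every $G$ there are $\ell$ messages with the following property: each $F\in\mathcal C(G)$ has correlation at least $\rho-\varepsilon$ with one of them.

Up to a factor of two, this is the quantity $\ell(\mu,\alpha)$ of Bogdanov, Sabin, and Vasudevan [BSV18] for $\mu=\rho^k$ and $\alpha=(\rho-\varepsilon)^k$. They give a local decoder that succeeds with probability $\exp(-\widetilde O((k/\rho\varepsilon)^2))$, and they bound the list size by $N$ times the inverse of this probability. They also show that the list size is exponential in $N$ for every fixed negative slack. Their lower bound for positive slack is at most of order $\mu^{-2}$, and they ask for the true dependence on $\mu$.

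**The role of the slack** We ask a different question, about the point where the two regimes meet. *Is the slack in the XOR lemma necessary, and what does it cost to reduce it?*

In the known proofs, $\varepsilon$ is the error of an empirical average, and it is paid for with $1/\varepsilon^2$ samples. The known lower bounds stay bounded as $\varepsilon\to0$. They leave open the possibility of a lossless XOR lemma whose list size is independent of $N$. We show that there is no such lemma, and also that the price $1/\varepsilon^2$ is too high.

### 1.1 Our results

Throughout, $k\ge2$. The letters $c$ and $C$ denote positive absolute constants that may differ between statements.

**Theorem 2.** *For all $N$ and $0<2\varepsilon\le\rho\le1$,*
$$\ln\ell_k(N,\rho,\varepsilon)\le C\cdot\frac{k}{\rho\varepsilon}\cdot\ln\frac\rho\varepsilon .$$
*If in addition $\rho\le1/2$, $\varepsilon\le c$, and $N\ge Ck/\varepsilon^4$, then*
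$$\ln\ell_k(N,\rho,\varepsilon)\ge c\cdot\frac{k}{\rho\varepsilon}\cdot\frac1{\ln(\rho/\varepsilon)} .$$

When $\varepsilon$ is a constant fraction of $\rho$, the bounds meet and the list size is $\exp\Theta(k\mu^{-2/k})$. This answers the question of [BSV18], whose upper bound in this case is $\exp\widetilde O(k^2\mu^{-4/k})$.

When $\rho$ and $\varepsilon$ are constants and $k$ grows, the list size is polynomial in $1/\mu$. Impagliazzo, Jaiswal, Kabanets, and Wigderson [IJKW10] obtain polynomial lists with an efficient decoder, but they lose a constant factor in the error rate.

Our second result concerns zero slack, where the list size is neither bounded nor exponential.

**Theorem 3.** *Let $N\ge2$ and $0<\rho\le1/2$.*

1. $\ln\ell_k(N,\rho,0)\le C\sqrt{kN\ln N}$.
2. *If $N\ge Ck$ and $\rho=(k/N)^{1/4}$, then $\ln\ell_k(N,\rho,0)\ge c\sqrt{kN}$.*
3. *For fixed $k$ and $\rho$, $\ln\ell_k(N,\rho,0)=\Omega(N^{2/5}/(\ln N)^{3/5})$.*

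The upper bound in Theorem 2 is not constructive. It can be made so at the cost of polynomial factors in $k$ and $\ln(1/\varepsilon)$ in the exponent.

**Theorem 4.** *Let $0<2\varepsilon\le\rho\le1$ and $T=Ck^7\ln^6(k/\varepsilon)/\rho\varepsilon$. There is a uniform algorithm that, given oracle access to $G$, outputs an oracle circuit with the following property. For every $F\in\mathcal C(G)$, with probability at least $e^{-T}$, the circuit computes a message of correlation at least $\rho-\varepsilon$ with $F$.*

*The circuit makes at most $T^{k-1}$ queries and has size $T^{k-1}\log N\cdot\mathrm{poly}(k,\log 1/\varepsilon)$. The algorithm runs in time $T^k\cdot\mathrm{poly}(k,\log(N/\varepsilon))$.*

For fixed $k$ and $\rho\le1/2$, the exponent $T$ is optimal up to logarithmic factors, even among inefficient decoders (see Proposition 15). Its dependence on $k$ is worse than in [BSV18]. Setting $k=2$ and substituting a circuit for the oracle gives the following.

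**Corollary 5.** *Let $F\colon\{0,1\}^n\to\{-1,1\}$ and $0<\varepsilon\le\rho/2$. If a circuit of size $S$ has correlation $\rho^2$ with $F^{\otimes2}$, then a circuit of size $(S+n)\cdot\widetilde O(1/\rho\varepsilon)$ has correlation at least $\rho-\varepsilon$ with $F$.*

The size overhead in Levin's proof is about $1/(\rho\varepsilon)^2$. Viola [Vio26] recently improved on that proof. For two copies he obtains correlation about $\rho^2$ with overhead about $\rho^{-2}$ in place of $\rho^{-4}$. At $\varepsilon=\Theta(\rho)$, Corollary 5 only matches this up to logarithms. To our knowledge, its nearly linear dependence on $1/\varepsilon$ is new. We claim no improvement in circuit size for $k\ge3$.

The decoder of [BSV18] was motivated by search-to-decision reductions for noisy linear equations. We do not revisit that application; see [BRT25] for later progress on it.

### 1.2 Techniques for the upper bounds

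**Weighting by confidence** Suppose we have a predictor $\sigma$ whose correlation with $F$ is a little below $\rho$, and let $w(x)$ be its advantage on inputs that look like $x$. For $G$ to outperform $\sigma^{\otimes k}$, it must disagree with $\sigma^{\otimes k}$ somewhere, and it pays $w(x_1)\cdots w(x_k)$ for each disagreement. Small correlations that the predictor has missed are therefore useless to $G$ where $w$ is large. Where $w$ is small, the same correlations overturn the predictor's decisions, so they can be learned. For this reason sampling errors matter only to second order.

To exploit this we use fractional predictors $h\colon\Sigma\to(-1,1)$, regularized by the barrier $\frac12\mathrm E\ln(1-h^2)$. The barrier supplies the weights $w\propto1/(1-h^2)$. For Theorem 2, we tilt a distribution on $\mathcal C(G)$ towards an optimal $h$. Optimality forces the $1/w$-weighted correlation of two random messages to be sub-Gaussian. A weighted Johnson bound then shows that $h$ is a good predictor.

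For Theorem 4, the decoder improves $h$ in small steps. A step on inputs of confidence $v$ costs advice proportional to $1/v$, and it raises the regularized objective in the same proportion.

**Earlier ideas** Improving a model of $F$ against tests is the boosting approach of [Imp95, TTV09]. The barrier and the steps scaled to it come from interior-point methods [NN94]. Making a distribution nearly uncorrelated at a small cost in entropy is the theme of correlation rounding [BRS11]. Anderson, Bakshi, and Hopkins [ABH26] use mirror-descent potentials for that purpose. Our Lemma 12 is a weighted form of Levin's dichotomy, and iterating it samples from a product set, as in [BSV18].

### 1.3 Techniques for the lower bound

Our hard messages equal $1$ on a known set of density about $\rho$. Elsewhere they have a small bias $\beta$, plus a fluctuation determined by a hidden unit vector in $\mathbb R^d$.

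Take $k=2$. The fluctuation creates pairwise correlations of order $d^{-1/2}$. When $d\approx\beta^{-4}$, they let $G$ gain about $\beta^2$ over the constant word, which corresponds to slack $\varepsilon\approx\beta^2/\rho$. On the other hand, $t$ bits of advice move the estimate of a typical entry by about $\sqrt{t/d}$. This changes few predictions until it is comparable to $\beta$, that is, until $t\approx\beta^{-2}\approx1/\rho\varepsilon$.

Weak pairwise correlations that survive conditioning also underlie the lower bound for correlation rounding of Jain, Koehler, and Risteski [JKR19].

### 1.4 Organization

Section 2 proves the upper bound in Theorem 2, and Section 3 proves Theorem 4. Section 4 proves the lower bound in Theorem 2, and Section 5 proves Theorem 3. The standard concentration inequalities we use can be found in [BLM13].

## 2 The upper bound on list size

Section 2.1 introduces the barrier. Section 2.2 bounds the cost of halving the slack, and Section 2.3 assembles the list.

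### 2.1 The barrier

Given $\tau>0$ and $h\colon\Sigma\to(-1,1)$, define
$$w=\frac{\tau}{1-h^2},\qquad m=hw,\qquad \mathcal B(h)=\tfrac12\,\mathrm E\ln(1-h^2)\le0 .$$
We think of $m$ as a model of the message and of $w$ as its confidence. They satisfy
$$w\ge\tau,\qquad w=hm+\tau,\qquad 0\le w-|m|\le\tau,\qquad \frac{\partial\mathcal B}{\partial h(x)}=-\frac{m(x)}{\tau N}. \tag{1}$$

**Fact 6.** *If $u\colon\Sigma\to[-\frac14,\frac14]$, then $h'=h+\tau u/w$ takes values in $(-1,1)$ and*
$$\mathcal B(h')\ge\mathcal B(h)-\langle u/w,m\rangle-2\,\mathrm E[u^2].$$

*Proof.* We have $1-h'=(1-h)(1-(1+h)u)$ and $1+h'=(1+h)(1+(1-h)u)$. Apply $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the second factor of each. □

We also use two elementary facts repeatedly. Our convention is $\mathrm{sign}(0)=1$.

**Fact 7.** *If $X\le M$ and $\mathrm E X\ge a+g$, where $a\ge0$ and $g>0$, then $\Pr[X\ge a]\ge g/M$. If $|h|\le1$ and $r$ is uniform in $[-1,1]$, then $\mathrm E_r\,\mathrm{sign}(h-r)=h$.*

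### 2.2 Halving the slack

The first lemma is the second-moment argument behind the Johnson bound, with weights.

**Lemma 8.** *Let $F,F'$ be independent samples from a distribution on $\mathcal C(G)$, and let $w\colon\Sigma\to(0,\infty)$. Then*
$$\rho^{2k}\le(\mathrm E w)^k\cdot\mathrm E\big[\langle F,F'/w\rangle^k\big].$$

*Proof.* Let $A=\mathrm E_F[F^{\otimes k}]$. Then $\rho^k\le\langle G,A\rangle\le\mathrm E|A|$. By Cauchy–Schwarz, $(\mathrm E|A|)^2\le\mathrm E[w^{\otimes k}]\cdot\mathrm E[A^2/w^{\otimes k}]$, which is the stated right-hand side. □

Fix a distribution $D$ on $\mathcal C(G)$ and let
$$P(\delta)=\max_{h\colon\Sigma\to[-1,1]}\ \Pr_{F\sim D}[\langle h,F\rangle\ge\rho-\delta].$$

**Lemma 9.** *For $0<\delta\le\rho$,*
$$P(\delta)\ge P(2\delta)\cdot\exp\Big(-\frac{Ck}{\rho\delta}\ln\frac{2\rho}\delta\Big).$$

*Proof.* Set $\tau=\delta/5$ and $t=500k/\rho\tau$. Let
$$z_h(F)=\min\Big\{1,\ \exp\Big(\frac t\tau\big(\langle h,F\rangle-\rho\big)\Big)\Big\},\qquad Z(h)=\mathrm E_D[z_h].$$
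Choose $h\in(-1,1)^\Sigma$ to maximize $\ln Z(h)+t\mathcal B(h)$. A maximizer exists because the objective tends to $-\infty$ at the boundary.

Let $g$ attain $P(2\delta)$, and let $h_0=(1-\tau/\rho)g$. Then $1-h_0^2\ge\tau/\rho$, and $\langle h_0,F\rangle\ge\rho-11\tau$ with probability at least $P(2\delta)$. Comparing $h$ with $h_0$ gives
$$Z(h)\ge P(2\delta)\,e^{-11t}(\tau/\rho)^{t/2}.$$
It therefore suffices to show that $P(\delta)\ge e^{-t}Z(h)$. Assume this is false.

For the rest of the proof, messages are drawn from the tilted distribution $D'=D\cdot z_h/Z(h)$. Since $z_h\le1$, the assumption implies
$$\Pr[\langle f,F\rangle\ge\rho-5\tau]\le e^{-t}\qquad\text{for every } f\colon\Sigma\to[-1,1]. \tag{2}$$

*Consequences of optimality.* The function $\ln Z$ is $(t/\tau N)$-Lipschitz in each coordinate. By (1), the maximizer therefore satisfies $|m|\le1$.

Take $u$ and $h'$ as in Fact 6, and let $X_u$ be the event $\langle h',F\rangle\ge\rho$. It has probability at most $e^{-t}$ by (2). Outside $X_u$ we have $z_{h'}(F)\ge z_h(F)\exp(t\langle u/w,F\rangle)$. The maximality of $h$ and Fact 6 give
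$$\mathrm E\big[\exp(t\langle u/w,F-m\rangle)\cdot\mathbf 1_{\overline{X_u}}\big]\le\exp(2t\,\mathrm E[u^2]). \tag{3}$$

*The total weight.* Let $b=\langle h,m\rangle\ge0$. We claim that $b\le\rho-3\tau$. Suppose not, and take $u=-\tau m/2$ in (3). The exponent on the left is $\frac{t\tau}2(b-\langle h,F\rangle)$. By (2), it is at least $t\tau^2$ except with probability $e^{-t}$. Hence $1-2e^{-t}\le e^{-t\tau^2/2}\le1-\tau/2$, which is impossible because $t\ge1000/\tau$. So the claim holds, and by (1),
$$\mathrm E w=b+\tau\le\rho-2\tau. \tag{4}$$

*The weighted correlation.* Let $Q=\langle F,F'/w\rangle$ for independent $F,F'$. Then
$$Q-b=\langle F'/w,F-m\rangle+\langle m/w,F'-m\rangle .$$
Fix $|\lambda|\le1/4$. Apply (3) first to $F$ with $u=\lambda F'$, and then to $F'$ with $u=\lambda m$. This gives an event $Y_\lambda$ of probability at most $2e^{-t}$ such that
$$\mathrm E\big[e^{t\lambda(Q-b)}\cdot\mathbf 1_{\overline{Y_\lambda}}\big]\le e^{4t\lambda^2}. \tag{5}$$
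We use (5) for $\lambda=k/\rho t$ and for $\lambda=-\sqrt{k/t}$, and we split $\mathrm E|Q|^k$ into three parts. The first two exclude the exceptional events.

- If $Q\ge0$, then $Q^k\le\rho^ke^{k(Q-\rho)/\rho}$. By the first choice of $\lambda$, this part is at most $\rho^k\exp(-3k\tau/\rho+4k\tau/500\rho)\le\rho^k$.
- If $Q<0$, then $|Q|^k\le(k/e\sqrt{kt})^ke^{-\sqrt{kt}\,Q}$. By the second choice and $b\ge0$, this part is at most $(e^6k/t)^{k/2}\le(\rho\tau)^{k/2}\le\rho^k\cdot\tau/\rho$.
- Since $|Q|\le1/\tau$, the exceptional events contribute at most $4e^{-t}\tau^{-k}\le\rho^k\cdot\tau/\rho$.

Together with (4), these bounds give
$$(\mathrm Ew)^k\,\mathrm E[Q^k]\le\rho^{2k}(1-2\tau/\rho)(1+2\tau/\rho)<\rho^{2k}.$$
This contradicts Lemma 8 for $D'$. □

### 2.3 Proof of the upper bound in Theorem 2

The function $h=0$ shows that $P(\delta)=1$ for $\delta\ge\rho$. Apply Lemma 9 for $\delta=\varepsilon/3,2\varepsilon/3,4\varepsilon/3,\dots$ and sum the geometric series. For every $D$ we obtain
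$$P(\varepsilon/3)\ge p,\qquad\text{where}\quad p=\exp\Big(-O\Big(\frac k{\rho\varepsilon}\ln\frac\rho\varepsilon\Big)\Big).$$
By the minimax theorem, there is a random $h$ such that $\Pr_h[\langle h,F\rangle\ge\rho-\varepsilon/3]\ge p$ for every $F\in\mathcal C(G)$. By Fact 7, the random message $\hat F=\mathrm{sign}(h-r)$ satisfies $\Pr[\langle\hat F,F\rangle\ge\rho-2\varepsilon/3]\ge p\varepsilon/3$.

The list consists of $n$ independent copies $\hat F_1,\dots,\hat F_n$. A union bound over $F$ would cost a factor of $N$, so we use the usual margin argument instead. Let $\psi$ be $0$ below $\rho-\varepsilon$, equal to $1$ above $\rho-2\varepsilon/3$, and linear in between. It is $(3/\varepsilon)$-Lipschitz. With independent random signs $s_i$, symmetrization and the contraction principle [LT91] give
$$\mathrm E\max_F\Big(\mathrm E\,\psi(\langle\hat F,F\rangle)-\frac1n\sum_i\psi(\langle\hat F_i,F\rangle)\Big)\le\frac6{\varepsilon n}\,\mathrm E\max_F\Big\langle\sum_is_i\hat F_i,F\Big\rangle\le\frac6{\varepsilon\sqrt n}.$$
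If $n>(18/p\varepsilon^2)^2$, this is less than $p\varepsilon/3$. Then some list has $\sum_i\psi(\langle\hat F_i,F\rangle)>0$ for every $F\in\mathcal C(G)$, as required. □

## 3 A local decoder

In this section we prove Theorem 4. Fix $F\in\mathcal C(G)$. After lowering $\rho$ by at most $\varepsilon/2$ and shrinking $\varepsilon$ by a constant factor, we may assume that $\varepsilon$ is a power of two and that $\rho$ is a multiple of it.

The decoder works in phases. A phase has a parameter $\delta\in[\varepsilon,\rho]$, which is a power of two. It receives a message $\sigma_0$ with $\langle\sigma_0,F\rangle\ge\rho-2\delta$, and it tries to produce one of correlation $\rho-\delta$.

### 3.1 States and witnesses

Let $\eta$ be the largest power of two below $c/(k\ln(k/\varepsilon))$, and let $\tau=\eta\delta/2$. A *level* is a power of two in $[\tau,1]$. For small enough $c$, the number $L$ of levels satisfies $16\eta kL\le1$. For $1\le j\le k$ and each level $v$, set
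$$\gamma=\frac\delta\rho,\qquad\theta_j=\frac{(16\eta\rho)^j}{16},\qquad\xi=\frac{\gamma\theta_k}{8\cdot3^k},\qquad s_v=\Big\lceil\frac{40\ln(2/\xi)}{\eta^2\rho v}\Big\rceil .$$

A *state* is a function $h\colon\Sigma\to(-1,1)$ with $|m|\le1$, in the notation of Section 2.1. By (1), a state has $\tau\le w<2$. Hence the sets $\Sigma_v=\{x:v\le w(x)<2v\}$ partition $\Sigma$. Let
$$\sigma=\mathrm{sign}(h),\qquad\Delta_v=(F-\sigma w)\cdot\mathbf 1_{\Sigma_v}.$$
Then $F=\sigma w+\sum_v\Delta_v$ and $|\Delta_v|\le3$.

A state is *terminal* if some function $\pm\mathrm{sign}(h-r)$ has correlation at least $\rho-\delta$ with $F$. By Fact 7, a state that is not terminal satisfies
$$|\langle\sigma,F\rangle|\le\rho-\delta\qquad\text{and}\qquad\langle h,F\rangle\le\rho-\delta. \tag{6}$$
A state is *light* if $\mathrm Ew\le(1+1/k)\rho$. In that case $(\mathrm Ew/\rho)^j\le3$ for all $j\le k$.

**Definition 10.** For $U\colon\Sigma^j\to[-1,1]$, let $\|U\|^2=\mathrm E[U^2\cdot(w/\rho)^{\otimes j}]$. We call $U$ a *witness* for the levels $(v_1,\dots,v_j)$ if
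$$|\langle U,\Delta_{v_1}\otimes\cdots\otimes\Delta_{v_j}\rangle|\ge\theta_j(\|U\|^2+\gamma).$$

Witnesses come from the function $H=(\sigma^{\otimes k}-G)/2$, which records where $G$ disagrees with the current prediction.

**Lemma 11.** *Let $h$ be a state that is not terminal. If $h$ is not light, then $\sigma$ is a witness for some level. If $h$ is light, then there are a nonempty $J\subseteq[k]$ and levels $(v_i)_{i\in J}$ such that, for at least a $\xi$ fraction of assignments $z$ to the coordinates outside $J$, the restriction $H_z$ is a witness for these levels.*

*Proof.* If $h$ is not light, then by (6),
$$-\sum_v\langle\sigma,\Delta_v\rangle\ge\mathrm Ew-\rho+\delta\ge\frac{\mathrm Ew+\delta}{k+1}\ge L\eta(\mathrm Ew+\delta)=L\theta_1(\|\sigma\|^2+\gamma).$$
So $\sigma$ is a witness for one of the $L$ levels.

Now let $h$ be light. By (6), $\langle H,F^{\otimes k}\rangle\le\frac12((\rho-\delta)^k-\rho^k)\le-\frac12\gamma\rho^k$. Since $H\sigma^{\otimes k}=H^2$, we also have $\langle H,(\sigma w)^{\otimes k}\rangle=\rho^k\|H\|^2$. Therefore
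$$|\langle H,F^{\otimes k}-(\sigma w)^{\otimes k}\rangle|\ge\tfrac12\rho^k(\|H\|^2+\gamma). \tag{7}$$

Expand each factor $F$ as $\sigma w+\sum_v\Delta_v$. The inner product in (7) becomes a sum with one term for each nonempty $J$ and each choice of levels on $J$. Suppose the lemma fails. Averaging over $z$, a term with $|J|=j$ then has absolute value at most
$$\rho^{k-j}\theta_j(\|H\|^2+3\gamma)+3^k\xi\le\tfrac14(16\eta)^j\rho^k(\|H\|^2+\gamma).$$
Here the summand $3^k\xi$ accounts for those $z$ for which $H_z$ is a witness. There are $\binom kjL^j$ such terms, and $\frac14((1+16\eta L)^k-1)\le\frac14(e-1)<\frac12$. This contradicts (7). □

### 3.2 Reducing the number of arguments

Let $[\![\cdot]\!]$ denote truncation to $[-1,1]$.

**Lemma 12.** *Let $h$ be light and let $U$ be a witness for $(v_1,\dots,v_j)$, where $2\le j\le k$. Put $v=v_j$ and $s=s_v$. Then at least one of the following holds.*

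1. *For at least a $\xi$ fraction of $x\in\Sigma^{j-1}$, the function $U_x=U(x,\cdot)$ is a witness for $v$.*
2. *With probability at least $\xi$ over independent uniform $y_1,\dots,y_s\in\Sigma$, the function*
$$U'(x)=\Big[\!\!\Big[\frac1{4\eta\rho s}\sum_{i=1}^sU(x,y_i)\Delta_v(y_i)\Big]\!\!\Big] \tag{8}$$
*is a witness for $(v_1,\dots,v_{j-1})$.*

*Proof.* Assume that the first alternative fails. Let $a(x)=\langle U_x,\Delta_v\rangle$, and let $\hat a(x)$ be its empirical estimate, so that $U'=[\![\hat a/4\eta\rho]\!]$.

Consider an $x$ for which $U_x$ is not a witness. Since $\|U_x\|^2\le3/2$ and $\gamma\le1$,
$$|a(x)|\le\eta\rho(\|U_x\|^2+\gamma)\le3\eta\rho .$$
Each summand in (8) is bounded by $3$. Its second moment is at most $9\rho\|U_x\|^2/v$, because $w\ge v$ on $\Sigma_v$. Hence $\mathrm{Var}\,\hat a(x)\le\eta^2\rho^2\|U_x\|^2$, and
$$\mathrm E[U'(x)^2]\le\frac{a(x)^2+\mathrm{Var}\,\hat a(x)}{16\eta^2\rho^2}\le\tfrac14(\|U_x\|^2+\gamma). \tag{9}$$
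By Bernstein's inequality,
$$\Pr[|\hat a(x)-a(x)|>\eta\rho]\le2\exp\Big(-\frac{s\eta^2\rho^2}{27\rho/v+4\eta\rho}\Big)\le\xi .$$
So the truncation is active at this $x$ with probability at most $\xi$.

For a uniformly random $x$, the truncation is therefore active with probability at most $2\xi$. It changes the value by at most $3/4\eta\rho$. Writing $\Delta'=\Delta_{v_1}\otimes\cdots\otimes\Delta_{v_{j-1}}$, we obtain
$$\mathrm E|\langle U',\Delta'\rangle|\ge\frac{\theta_j(\|U\|^2+\gamma)-2\xi\cdot3^j}{4\eta\rho}\ge3\theta_{j-1}(\|U\|^2+\gamma).$$
Next, integrate (9) against $(w/\rho)^{\otimes(j-1)}$, using $|U'|\le1$ at the remaining points $x$. This gives
$$\mathrm E\|U'\|^2\le\tfrac14(\|U\|^2+3\gamma)+\xi(2/\rho)^k\le\tfrac14\|U\|^2+\gamma .$$
Thus the random variable $|\langle U',\Delta'\rangle|-\theta_{j-1}(\|U'\|^2+\gamma)$ has mean at least $\theta_{j-1}\gamma$. It never exceeds $3^k$, so by Fact 7 it is nonnegative with probability at least $\xi$. □

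### 3.3 From a witness to progress

We measure progress by $\Psi(h)=\langle h,F\rangle/\tau+\mathcal B(h)$. Let $I$ be the interval of values of $h$ for which $|m|\le1$.

**Lemma 13.** *Let $U$ be a witness for a single level $v$, with $\langle U,\Delta_v\rangle>0$. Obtain $h'$ by truncating*
$$h+\frac{\eta\tau}{4v}\,U\cdot\mathbf 1_{\Sigma_v} \tag{10}$$
*to $I$, and then rounding within $I$ with pointwise error at most $\eta\tau^2/16$. Then $\Psi(h')\ge\Psi(h)+\eta\tau/8v$.*

*Proof.* The function (10) is $h+\tau u/w$ for $u=\eta wU\mathbf 1_{\Sigma_v}/4v$, and $|u|\le\eta/2\le1/4$. Since $|m-\sigma w|\le\tau$ and $\eta\delta=2\tau$,
$$\langle u/w,F-m\rangle\ge\frac\eta{4v}\big(\langle U,\Delta_v\rangle-\tau\big)\ge\frac\eta{4v}\big(\eta\,\mathrm E[wU^2]+\tau\big).$$
Since $w<2v$ on $\Sigma_v$, we have $2\,\mathrm E[u^2]\le\frac{\eta^2}{4v}\mathrm E[wU^2]$. By Fact 6, passing to (10) raises $\Psi$ by at least $\eta\tau/4v$.

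The derivative of $\Psi$ in $h(x)$ is $(F(x)-m(x))/\tau N$. So truncating to $I$ does not decrease $\Psi$, and rounding within $I$ decreases it by at most $(2/\tau)\cdot\eta\tau^2/16\le\eta\tau/8v$. □

### 3.4 Proof of Theorem 4

One step of the decoder guesses its way through the three lemmas. All choices are uniform. The values of $h$ are kept on the grid of multiples of $\eta\tau^2/32$.

**Step from state $h$:**

1. With probability $1/2$, let $U=\sigma$, choose a level, and go to line 4.
2. Choose a nonempty $J\subseteq[k]$, levels on $J$, and an assignment $z$ outside $J$. Let $U=H_z$, with its arguments ordered so that $v_1\le\dots\le v_j$.
3. While $U$ has $j\ge2$ arguments, do one of the following at random:
   - Replace $U$ by $U_x$ for a random $x$, and keep only the level $v_j$.
   - Choose $s_{v_j}$ points, guess $F$ on them, replace $U$ by (8), and discard the level $v_j$.
4. Multiply $U$ by a random sign. Update $h$ as in Lemma 13, using the remaining level.

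The order in line 2 is important. It ensures that a step ending at level $v$ has only drawn samples of size at most $s_v$.

**Claim 14.** *Let $K=Ck\ln(1/\xi)/\eta^2\rho$. For every state that is not terminal, there is a level $v$ such that, with probability at least $e^{-K/v}$, line 4 uses a correctly signed witness for $v$.*

*Proof.* If the state is not light, this is immediate from Lemma 11. Otherwise, with probability at least $\xi/(2(2L)^k)$, line 2 is executed and produces a witness.

Let $q_v=\xi2^{-s_v}/2L$, which is nondecreasing in $v$. We prove the following by induction on $j$. Starting from a witness for $v_1\le\dots\le v_j$, there is a level $v\le v_j$ such that line 3 ends with a witness for $v$ with probability at least $q_v^{j-1}$.

This is trivial for $j=1$. In the first alternative of Lemma 12, take $v=v_j$. In the second, one iteration produces a witness with $j-1$ arguments with probability at least $Lq_{v_j}$. The induction hypothesis assigns a level to each such outcome. Some level $v\le v_j$ accounts for at least a $1/L$ share of their probability. The overall probability is then at least $q_{v_j}q_v^{j-2}\ge q_v^{j-1}$.

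Finally, the sign is correct with probability $1/2$. Multiplying these bounds proves the claim. □

Call a step *successful* if the event in Claim 14 occurs. Define the *weight* of a step that ends at level $v$ to be $1/v$.

**One phase** The phase starts from $h=(1-\tau)\sigma_0$, which is a state because $w\le1$. Initially,
$$\Psi(h)\ge(\rho-2\delta)/\tau-1-\tfrac12\ln(1/\tau).$$
By (6), every state that is not terminal has $\Psi\le(\rho-\delta)/\tau$. The two bounds differ by at most $3/\eta$. By Lemma 13, a run of successful steps therefore reaches a terminal state within total weight
$$\frac{24}{\eta^2\tau}+\frac1\tau\le R,\qquad\text{where}\quad R=\frac{25}{\eta^2\tau}.$$
By Claim 14 and backward induction, a run that has already used weight $R'$ is completed successfully with probability at least $e^{-K(R-R')}$.

Every step has weight at least one. The phase guesses a number of steps between $0$ and $R$ and performs them, aborting if their total weight would exceed $R$. It then outputs $\pm\mathrm{sign}(h-r)$ for a random sign and a random grid point $r\in[-1,1]$. It succeeds with probability at least $e^{-KR}\cdot(\varepsilon/k)^{O(1)}$.

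**All phases** The first phase uses the largest admissible $\delta$. Then $2\delta>\rho$, so a random constant message is a valid input with probability at least $1/2$. The parameter is halved until it equals $\varepsilon$. Since $\ln(1/\xi)=O(k\ln(k/\varepsilon))$,
$$KR=O\Big(\frac{k\ln(1/\xi)}{\eta^5\rho\delta}\Big)=O\Big(\frac{k^7\ln^6(k/\varepsilon)}{\rho\delta}\Big).$$
Summing over the phases shows that all of them succeed with probability at least $e^{-T}$.

**Complexity** On input $x$, the output circuit follows the single value $h(x)$ through all the steps. In a step that ends at level $v$, the value $U(x)$ is a nested average of at most $s_v^{k-1}$ values of $H$. Each of these is taken at a tuple consisting of $x$ and of points chosen by the decoder. The decoder computes $h$ at its chosen points by running the circuit built so far, and it hardwires the results.

The sum of $ks_v$ over all steps is at most $T$. So there are at most $T$ chosen points and at most $T^{k-1}$ queries. Arithmetic with $O(k\log(k/\varepsilon))$ bits achieves the accuracy required by Lemma 13. The bounds on size and running time follow. □

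## 4 The lower bound on list size

We prove a statement that also keeps track of the message length.

**Proposition 15.** *Let $0<2\varepsilon\le\rho\le1/2$ and $\varepsilon^2N\ge Ck\ln(1/\varepsilon)$. Set*
$$\beta=\tfrac14\max\Big\{\varepsilon,\sqrt{\rho\varepsilon/k}\Big\},\qquad M=c\min\Big\{\frac k{\rho\varepsilon\ln(\rho/\varepsilon)},\ \varepsilon\beta N\Big\}-Ck\ln\frac1\varepsilon .$$
*There are a word $G$ and a random $F\in\mathcal C(G)$ such that $\Pr[\langle\hat F,F\rangle\ge\rho-\varepsilon]\le e^{-M}$ for every message $\hat F$.*

It follows that $\ell_k(N,\rho,\varepsilon)\ge e^M$, and that no decoder succeeds on all of $\mathcal C(G)$ with probability above $e^{-M}$. If $N\ge Ck/\varepsilon^4$, the first term attains the minimum. If $\varepsilon$ is also below a small constant, the subtracted term is negligible. This gives the lower bound in Theorem 2.

### 4.1 The messages

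Let $\kappa=k\varepsilon/\rho\le k/2$, and set
$$j=2\lceil\kappa/2\rceil,\qquad d=\lfloor c_1j/\beta^4\rfloor,$$
where $c_1$ is a small constant chosen in Claim 18. These parameters satisfy
$$\max\{2,\kappa\}\le j\le\min\{k,\ 2\max\{1,\kappa\}\},\qquad\beta\le\rho/8,\qquad j/\beta^2\ge k/\rho\varepsilon. \tag{11}$$
If $d<j$, then $\beta^4>c_1$. In that case $k/\rho\varepsilon=O(k)$, so $M\le0$ and there is nothing to prove. We therefore assume $d\ge j$.

Partition $\Sigma$ into a set $\Sigma_1$ of density $p$ and a set $\Sigma_0$ of even size. Choose $p$ so that $b=p+(1-p)\beta$ satisfies
$$\rho-\tfrac32\varepsilon\le b\le\rho-\tfrac54\varepsilon .$$
This is possible because $2/N\le\varepsilon/4$. Note that $p\le1/2$ and $b\ge\rho/4$.

Split $\Sigma_0$ into pairs. Assign vectors $a_x\in\mathbb R^d$ to its elements, with opposite vectors within each pair. The random message $F$ is generated as follows.

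1. Choose a uniform unit vector $z\in\mathbb R^d$.
2. For $x\in\Sigma_0$, let the $F(x)$ be independent signs with means $\sin(a_x\cdot z)$.
3. Reset each of these entries to $1$ independently with probability $\beta$. Let $F=1$ on $\Sigma_1$.

Given $z$, the entries on $\Sigma_0$ are independent, with means $\beta+(1-\beta)\sin(a_x\cdot z)$. Let
$$A_i=\mathrm E_{x\in\Sigma_0^i}\big|\mathrm E_F[F(x_1)\cdots F(x_i)]\big| .$$
Conditioned on the set of reset entries, the average of $F$ over $\Sigma_0$ is the relative density of that set plus a symmetric random variable. Its $i$-th moment is therefore at least the $i$-th power of that density. By Jensen's inequality,
$$A_i\ge\beta^i\qquad\text{for all } i. \tag{12}$$
We will choose the vectors so that $A_j$ is much larger than this.

### 4.2 Choosing the vectors

**Claim 16.** *Let $a_1,\dots,a_j$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $V=\mathrm E_z\prod_i\sin(a_i\cdot z)$. Then $\mathrm E|V|\ge(cj/d)^{j/4}$.*

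*Proof.* Let $z_1,\dots,z_4$ be independent uniform unit vectors, and write $r_{il}=z_i\cdot z_l$. For even $n$,
$$\mathrm E[r_{12}^n]=\frac{(n-1)!!}{d(d+2)\cdots(d+n-2)} .$$
For a Gaussian vector $a$, we have $\mathrm E_a[\sin(a\cdot z_1)\sin(a\cdot z_2)]=e^{-1}\sinh r_{12}$. Since $j$ is even and $j\le d$,
$$\mathrm E[V^2]\ge e^{-j}\,\mathrm E[r_{12}^j]\ge(cj/d)^{j/2}.$$
Similarly,
$$\mathrm E_a\prod_{i=1}^4\sin(a\cdot z_i)=\frac1{16}\sum_{s\in\{-1,1\}^4}s_1s_2s_3s_4\exp\Big(-2-\sum_{i<l}s_is_lr_{il}\Big).$$
The constant and linear terms in the $r_{il}$ cancel, so this is $O(\sum r_{il}^2)$ in absolute value. Hence $\mathrm E[V^4]\le C^j\,\mathrm E[r_{12}^{2j}]\le(2Cj/d)^j$. The claim follows from Hölder's inequality in the form $\mathrm E|V|\ge\mathrm E[V^2]^{3/2}/\mathrm E[V^4]^{1/2}$. □

**Claim 17.** *The vectors can be chosen so that $A_j\ge(cj/d)^{j/4}$ and so that the following holds. For every nonempty $S\subseteq\Sigma_0$ of size $qN$, and all coefficients $|c_x|\le1$,*
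$$\Big|\frac1N\sum_{x\in S}c_xa_x\Big|^2\le C\Big(\frac{qd}N+q^2\ln\frac eq\Big). \tag{13}$$
*The constants here do not depend on $c_1$.*

*Proof.* Take an independent standard Gaussian vector for each pair. A random tuple in $\Sigma_0^j$ meets $j$ different pairs with probability at least $2^{-j}$. For such a tuple, the inner expectation in $A_j$ is
$$W(a_1,\dots,a_j)=\mathrm E_z\prod_i\big(\beta+(1-\beta)\sin(a_i\cdot z)\big).$$
The average of $s_1\cdots s_j\,W(s_1a_1,\dots,s_ja_j)$ over signs $s_i$ equals $(1-\beta)^jV$. By the symmetry of the Gaussian distribution, $\mathrm E|W|\ge2^{-j}\,\mathrm E|V|$. Thus $\mathrm EA_j\ge4^{-j}\,\mathrm E|V|$. By Fact 7 and Claim 16, the event $A_j\ge\frac12\mathrm EA_j$ has probability at least $e^{-C'd}$ for a constant $C'$.

By convexity, it suffices to prove (13) for coefficients $\pm1$. Fix a set of size $n$ and its signs. Then $\sum c_xa_x$ is a spherical Gaussian with variance at most $2n$ in each coordinate. Its squared length exceeds $8n(d+y)$ with probability at most $e^{-y}$. There are at most $(2eN/n)^n$ choices of the set and the signs. Taking $y=n\ln(4eN/n)+C'd$, the total failure probability is less than $e^{-C'd}$. So both properties hold for some choice of the vectors. □

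Fix such vectors, and let $G=\mathrm{sign}(\mathrm E_F[F^{\otimes k}])$.

**Claim 18.** *If $c_1$ is small enough, then $\Pr[F\in\mathcal C(G)]\ge\varepsilon^k$.*

*Proof.* By Claim 17, $A_j\ge(\Gamma\beta)^j$, where $\Gamma$ can be made any constant by decreasing $c_1$. Let $B$ be binomial with $k$ trials and success probability $\lambda=(1-p)\beta/b\le1/2$. By (12),
$$\mathrm E\langle G,F^{\otimes k}\rangle=\sum_i\binom kip^{k-i}(1-p)^iA_i\ge b^k\big(1+\Pr[B=j]\,(\Gamma^j-1)\big).$$
The mean $k\lambda$ lies between $\frac18\max\{\kappa,\sqrt\kappa\}$ and $\max\{\kappa,\sqrt\kappa\}\le j$. Treating $\kappa\le1$ and $\kappa>1$ separately and using (11), we get
$$\Pr[B=j]\ge(k\lambda/j)^j\,4^{-k\lambda}\ge\min\{1,\kappa\}\cdot64^{-j}.$$
For large $\Gamma$, the factor multiplying $b^k$ is therefore at least $1+\min\{1,\kappa\}e^{4j}\ge e^{4\kappa}$. We also have $b^k\ge\rho^k(1-3\varepsilon/2\rho)^k\ge\rho^ke^{-3\kappa}$. Hence $\mathrm E\langle G,F^{\otimes k}\rangle\ge\rho^k(1+\kappa)$. Fact 7 gives $\Pr[F\in\mathcal C(G)]\ge\kappa\rho^k\ge\varepsilon^k$. □

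### 4.3 Proof of Proposition 15

For $S\subseteq\Sigma_0$, let $Y_S=\frac1N\sum_{x\in S}(F(x)-\beta)$. Because the vectors come in opposite pairs, $Y_{\Sigma_0}$ has mean zero for every $z$. By Hoeffding's inequality and the assumption on $N$,
$$\Pr[Y_{\Sigma_0}\ge\varepsilon/8]\le e^{-\varepsilon^2N/128}\le\varepsilon^k/2 .$$
Let $\mathcal E$ be the event that $F\in\mathcal C(G)$ and $Y_{\Sigma_0}<\varepsilon/8$. By Claim 18, $\Pr[\mathcal E]\ge\varepsilon^k/2$. The distribution promised by the proposition is that of $F$ conditioned on $\mathcal E$.

Fix a message $\hat F$. Let $S$ be the subset of $\Sigma_0$ on which it equals $-1$, and let $|S|=qN$. Then
$$\langle\hat F,F\rangle\le b+Y_{\Sigma_0}-2\beta q-2Y_S .$$
On $\mathcal E$, correlation $\rho-\varepsilon$ therefore requires
$$-Y_S\ge\varepsilon/16+\beta q. \tag{14}$$

This is impossible when $S$ is empty. Otherwise, consider $\mathrm E[Y_S\mid z]$. It is an odd function of $z$, and its Lipschitz constant $\Lambda$ has square at most the right-hand side of (13). By Lévy's inequality on the sphere, its absolute value exceeds $y$ with probability at most $2\exp(-cdy^2/\Lambda^2)$. By Hoeffding's inequality, $Y_S$ falls $y$ below this conditional mean with probability at most $\exp(-y^2N/2q)$. So (14) has probability at most
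$$3\exp\Big(-c\min\Big\{\frac{(\varepsilon+\beta q)^2N}q,\ \frac{(\varepsilon+\beta q)^2d}{q^2\ln(e/q)}\Big\}\Big).$$

The first term in the minimum is at least $\varepsilon\beta N$. For the second, put $y=\varepsilon/\rho q$. Then $\varepsilon+\beta q\ge\beta q(1+y)$ and $\ln(e/q)\le(1+y)\ln(e\rho/\varepsilon)$. So the second term is at least $\beta^2d/\ln(e\rho/\varepsilon)$, and $\beta^2d=\Omega(k/\rho\varepsilon)$ by (11). Dividing by $\Pr[\mathcal E]$ completes the proof. □

## 5 Zero slack: Proof of Theorem 3

**Upper bound** We remove the slack by randomly perturbing a list. Suppose that $\varepsilon\le\rho/2$ and $\rho-\varepsilon\le\langle\hat F,F\rangle<\rho$. Let $\nu$ be the distribution obtained by flipping each entry of $\hat F$ independently with probability $\pi=\varepsilon/\rho\le1/2$. For comparison, let $\nu'$ flip the entries that disagree with $F$ with probability $\pi(1+2\rho)$, and the other entries with probability $\pi(1-2\rho)$.

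Under $\nu'$, the expected correlation with $F$ rises by $\pi(4\rho-2\langle\hat F,F\rangle)\ge2\varepsilon$. By Fact 7, the correlation reaches $\rho$ with $\nu'$-probability at least $\varepsilon$. Moreover,
$$\mathrm E_\nu[(\nu'/\nu)^2]=\Big(1+\frac{4\pi\rho^2}{1-\pi}\Big)^N\le e^{8\rho\varepsilon N}.$$
By Cauchy–Schwarz, the correlation reaches $\rho$ with $\nu$-probability at least $\varepsilon^2e^{-8\rho\varepsilon N}$.

The distribution $\nu$ does not depend on $F$. Add $\lceil N\varepsilon^{-2}e^{8\rho\varepsilon N}\rceil$ independent perturbations of each list element, and take a union bound over the $2^N$ messages. This shows that
$$\ln\ell_k(N,\rho,0)\le\ln\ell_k(N,\rho,\varepsilon)+8\rho\varepsilon N+O(\ln(N/\varepsilon)).$$

Let $r=\sqrt{k\ln N/N}$. If $\rho^2\ge2r$, take $\varepsilon=r/\rho$ and apply Theorem 2. If $\rho^2<2r$, use a list of uniformly random messages. By the standard binomial estimate, each of them has correlation at least $\rho$ with a given $F$ with probability $\exp(-O(\rho^2N+\ln N))$, and the same union bound applies. In both cases the logarithm of the list size is $O(\sqrt{kN\ln N})$.

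**Lower bounds** We use $\ell_k(N,\rho,0)\ge\ell_k(N,\rho,\varepsilon)$ and Proposition 15.

For part 2, take $\varepsilon=\rho/2$. Both terms in the minimum, and also $\varepsilon^2N$, are $\Theta(k/\rho^2)=\Theta(\sqrt{kN})$. This dominates $k\ln(1/\varepsilon)$ once $N/k$ is large.

For part 3, take $\varepsilon=(N\ln N)^{-2/5}$. Then $\beta=\Theta(\sqrt\varepsilon)$, and both terms in the minimum are $\Theta(N^{2/5}/(\ln N)^{3/5})$. The hypothesis on $N$ holds because $\varepsilon^2N=N^{1/5-o(1)}$. □

## 6 Open Questions

Theorem 3 determines the exponent of $N$ at zero slack for the worst correlation. For a fixed correlation it only places that exponent between $2/5$ and $1/2$, and we do not know its value. In our construction, the decoder can reach correlation $\rho$ by guessing entries of small bias at random. A better lower bound may require messages on which such guesses are more expensive.

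The two bounds in Theorem 2 differ by a factor of $\ln^2(\rho/\varepsilon)$. Which one is closer to the truth?

Finally, can a local decoder achieve an exponent that is linear in $k$? And for $k\ge3$, how many queries does slack $\varepsilon$ require?
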